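# Sample Sharing for Arbitrary Populations of Linear Bandits: Instance Optimality and a Threshold at $T^{(d+1)/4}$ Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much $N$ agents, each playing a $d$-dimensional linear bandit for $T$ rounds, can gain by sharing samples when nothing is assumed about how their parameters are related. The benchmark is an oracle that knows the distribution of the parameters and plays optimally for it. For every arm set and every population, our algorithm has regret at most $\tilde O(d)$ times that of the oracle, plus $\tilde O_d(N+(NT)^{(d+3)/(d+5)})$. The exponent cannot be improved. Consequently, with polynomially more than $T^{(d+1)/4}$ agents, every population on which the oracle polynomially beats the single agent rate $\sqrt T$ can be exploited without prior knowledge. With polynomially fewer agents, this is impossible. For a population with $M$ types, counted in an anisotropic sense, the additive term drops to $N+\sqrt{MNT}$ up to factors polynomial in $d$ and $\log NT$, and $\sqrt{MNT}$ is necessary.

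## 1 Introduction

In a linear bandit, the mean reward of an arm $x\in\mathbb R^d$ is $\theta^\top x$ for an unknown $\theta$. An isolated agent pays a regret of order $\sqrt T$ in the worst case. Thus $N$ isolated agents pay $N\sqrt T$, while $N$ identical agents that pool their data pay about $N+\sqrt{NT}$.

Real populations lie between these cases. Most analyses postulate a structure, such as clusters or a shared subspace, and design an algorithm for it. Cherkaoui, Barlier and Colin (2025) asked when agents should share samples if no structure is postulated. They argued that similarity should be measured in the directions of large reward, and their BASS algorithm pools two agents until their confidence ellipsoids separate. They bound its regret during collaboration and under a cluster assumption. This leaves open how much collaboration can achieve on an arbitrary population, and whether a single algorithm can achieve it. We answer both questions up to logarithmic factors in fixed dimension, once $N$ exceeds a threshold that we determine.

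Section 2 reviews earlier work, and Section 3 gives notation and an example. Section 4 collects single agent tools. Section 5 defines the benchmark and the similarity criterion. Section 6 presents the algorithm and the main theorems. The remaining proofs are in the appendices.

## 2 Related Work

**Clustered parameters.** Gentile et al. (2014) and their successors recover separated clusters and pool within them. BASS replaces their Euclidean test by a Mahalanobis test. Lu and Zhang (2026) study optimal regret when contexts fall into blocks with identical mean rewards.

**Other fixed structures.** Wang et al. (2021) and Do et al. (2023) bound the distance between agents. Huang et al. (2025) obtain optimal rates for a Gaussian population with known covariance. Hu et al. (2021), Yang et al. (2022) and Duong et al. (2024) assume a shared subspace.

Each of these guarantees is tied to its own model, and does not compare with the best strategy for the population at hand.

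**Learning a prior or an algorithm across tasks.** Our benchmark is that of compound decision theory (Robbins, 1951). Adusumilli et al. (2026) apply that theory to estimation after adaptive experiments. Kveton et al. (2021) and Simchowitz et al. (2021) learn parametric priors for Thompson sampling from successive tasks. Sharma and Suggala (2025) tune a bandit algorithm on offline tasks, where exploration is not charged. Corralling (Agarwal et al., 2017) selects an algorithm within one task. Its overhead is at least of order $\sqrt T$ per agent, which is the whole quantity that sharing should save.

### 2.1 Our contributions

1. *Instance optimality.* One algorithm competes with the oracle on every population (Theorem 6.3). To our knowledge, no earlier guarantee of this kind is available for multi-agent linear bandits.
2. *Anisotropy nearly halves the dimension.* On any arm set, a population has $\tilde O_d(\varepsilon^{-(d+1)/2})$ types at precision $\varepsilon$ (Theorem 5.3). A lower bound shows that the resulting threshold $T^{(d+1)/4}$ is sharp (Theorem 6.5).
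3. *Sharing across policies.* The algorithm tests exponentially many single agent policies on shared samples, at a total overhead of order $\sqrt{NT}$ rather than $N\sqrt T$ (Theorem 6.2).

We borrow several ideas:

- volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) and phased elimination (Lattimore and Szepesvári, 2020);
- reuse of samples across policies (Kearns et al., 1999), policy elimination (Dudík et al., 2011), and policy covers controlled by a volume (Agarwal et al., 2020);
- sensitivities (Langberg and Schulman, 2010) and randomized truncation (Rhee and Glynn, 2015);
- nets of points and normals taken jointly (Dudley, 1974; Bronshtein and Ivanov, 1975).

## 3 Preliminaries

### 3.1 Notation

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$ and $\|x\|_A^2=x^\top Ax$. We set
$$L=\lceil100\log(2dNT)\rceil .$$
The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. Their values may change between lines.

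*With high probability* (w.h.p.) means outside an event of probability at most $C(2dNT)^{-50}$. Such events contribute $O(1)$ to every expected regret below, and we absorb this in the constants.

### 3.2 A simple two arm problem

Suppose agent $i$ has mean rewards $\rho_i$ and $\rho_i+s(\rho_i)/\sqrt T$, where $\rho_i\in\{0,1/2\}$ and $s$ is a table of unknown signs. Alone, an agent pays order $\sqrt T$. If it knows $s$, it reads $\rho_i$ in $O(\log T)$ pulls and pays almost nothing. The population can learn $s$ by pooling agents with the same level $\rho_i$.

With more levels and more arms, the table becomes longer and needs more agents. Reading one's own entry also starts to cost regret. The general problem is to bound the length of a useful table, and to learn it without knowing which features index it.

## 4 Single agent regret minimization

The arm set $\mathcal X\subset\mathbb B$ is finite, and no bound will depend on its size. For a parameter $\theta\in\mathbb B$, pulling $x$ returns $\theta^\top x$ plus independent $\mathcal N(0,1)$ noise. Let
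$$\mu(\theta)=\max_{x\in\mathcal X}\theta^\top x,\qquad \Delta_\theta(x)=\mu(\theta)-\theta^\top x\in[0,2].$$
A *policy* $\pi$ is any single agent algorithm, possibly randomized. Its expected regret after $n$ rounds is $r_\pi(\theta,n)$.

**Lemma 4.1 (Spanners).** *Every nonempty $\mathcal S\subset\mathcal X$ contains a list $z_1,\dots,z_{2d}$, with repetitions allowed, such that each $x\in\mathcal S$ equals $\sum_jc_jz_j$ for some $c$ with $\|c\|_2\le1$.*

Pull each $z_j$ once, with reward $y_j$, and draw $\xi\sim\mathcal N(0,1)$. Then
$$\textstyle\sum_jc_jy_j+\sqrt{1-\|c\|_2^2}\;\xi\ \sim\ \mathcal N(\theta^\top x,1).\tag{1}$$
So $2d$ pulls simulate a reward of every arm in $\mathcal S$.

The policy **Solo** starts with $\mathcal X_0=\mathcal X$. In phase $k\ge0$, it pulls each member of a spanner of $\mathcal X_k$ exactly $4dL4^k$ times, with averages $\bar y_j$. It estimates the mean of $x$ by $\sum_jc_j\bar y_j$. Let $\hat\mu_k$ be the largest estimate, attained at $\hat x_k$. The set $\mathcal X_{k+1}$ keeps the arms whose estimate is at least $\hat\mu_k-2\cdot2^{-k}$.

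**Lemma 4.2 (Guarantees of Solo).** *Phases $0,\dots,k$ last at most $Cd^2L4^k$ rounds. W.h.p., for all $k\le L$ and $t\le T$:*

1. *$|\hat\mu_k-\mu(\theta)|\le2^{-k}$ and $\Delta_\theta(\hat x_k)\le2\cdot2^{-k}$;*
2. *the regret through phase $k$ is at most $128d^2L2^k$, and the regret through round $t$ is at most $100d\sqrt{Lt}$.*

## 5 Adaptive sample sharing

### 5.1 Collaborative setting

The parameters $\theta_1,\dots,\theta_N\in\mathbb B$ are arbitrary. In each round, a controller that sees all past data chooses one arm for every agent. With $\Delta_i=\Delta_{\theta_i}$, the network regret is
$$R_T=\mathbb E\sum_{i=1}^N\sum_{t=1}^T\Delta_i(x_{i,t}).$$
Let $G_N$ be the empirical distribution of the parameters. For a distribution $G$, define
$$r_\pi(G,n)=\int r_\pi(\theta,n)\,dG(\theta),\qquad B_T(G)=\inf_\pi r_\pi(G,T).$$
The *oracle regret* is $NB_T(G_N)$. It corresponds to agents that each know the population but not their own place in it.

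**Proposition 5.1 (The Oracle Limits All Sharing).** *If the parameters are drawn independently from $G$, then every controller, even one designed for $G$, has $\mathbb ER_T\ge NB_T(G)\ge N\,\mathbb EB_T(G_N)$.*

*Proof.* A single agent can draw the other $N-1$ parameters and simulate the controller. This defines a policy, so each agent pays at least $B_T(G)$. For the second inequality, $r_\pi(G,T)=\mathbb Er_\pi(G_N,T)\ge\mathbb EB_T(G_N)$ for every $\pi$. ∎

### 5.2 Similarity criterion

**Definition 5.2 (Matches and Types).** A vector $\theta'$ is an *$\varepsilon$-match* of $\theta$ if
$$\big(x^\top(\theta'-\theta)\big)^2\le\varepsilon\big(\Delta_\theta(x)+\varepsilon\big)\quad\text{for all }x\in\mathcal X .$$
The *number of types* $M_\varepsilon$ is the smallest size of a subset of $\mathbb B$ that contains an $\varepsilon$-match of every $\theta_i$.

Equivalently, every sequence of pulls with design matrix $A_t=\sum_{s\le t}x_sx_s^\top$ satisfies
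$$\textstyle\|\theta'-\theta\|_{A_t}^2\le\varepsilon\sum_{s\le t}\Delta_\theta(x_s)+\varepsilon^2t .$$
The left side is the squared Mahalanobis distance used by BASS. Here we control it for all designs at once, in terms of the regret they cost.

### 5.3 Number of types

**Theorem 5.3 (Upper Bound on the Number of Types).** *For every arm set, every population and every $\varepsilon\in[1/T,1]$,*
$$M_\varepsilon\le C_dL^{d-1}\varepsilon^{-(d+1)/2}.$$

A Euclidean net would only give $C_d\varepsilon^{-d}$.

## 6 The Shared Replay algorithm

### 6.1 Description of the algorithm

The algorithm takes a number $H\ge1$ and a countable family $\Pi$ of policies. Each policy has a code length $h(\pi)$, with $\sum_\pi e^{-h(\pi)}\le1$.

It runs in epochs $n=1,2,4,\dots$. Each agent holds an *incumbent* arm $a_i$, initially arbitrary, and pulls it whenever it has no other instruction. Within epoch $n$, we write
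$$\delta_i=\Delta_i(a_i),\qquad b=100d\sqrt{Ln},\qquad\sigma=b/n .$$
The gaps $\delta_i$ appear only in the analysis.

**Guarded runs.** The guarded run $(\pi,i)$ has $n$ steps. At step $t$ it requests an arm $x_t$. It receives a reward $y_t$ of $x_t$ and an independent reward $y_t'$ of $a_i$, both for agent $i$. Let $Z_t=\sum_{s\le t}(y_s-y_s')$.

The run follows $\pi$ until $Z_t<-2b$. It then follows a fresh copy of Solo until $Z_t$ is more than $3b$ below its value at that switch. After that it requests $a_i$. We write $Z_{\pi,i}=Z_n$ and $\ell_{\pi,i}=\sum_{t\le n}\Delta_i(x_t)$.

**Replay.** Serving all runs at once through (1) would force every agent to pull bad arms constantly. Instead, an agent frequently serves the arms that it has good reason to serve, and makes other requests wait.

Write $\tilde x=(x,1)$. Agent $i$ keeps a list $\mathcal L_i$ of arms. The *sensitivity* $s_i(x)$ is the least $s$ such that
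$$\textstyle|w^\top\tilde x|\le s\sum_{z\in\mathcal L_i}|w^\top\tilde z|\quad\text{for all }w\in\mathbb R^{d+1}.$$
The *trace* of an unfinished run is the list of its requests, including the pending one. An unfinished run $(\pi,i)$ is *heavy* if $s_i$ sums to at least $1$ over its trace.

> **Algorithm 1: Replay$(I,p,\mathcal P,h,(\psi_i))$**
>
> Set $m=\max(p|I|,h)$, $J=\lfloor\log_4(m/h)\rfloor$ and $D=dL$. Put each agent of $I$ in $I_0$ independently with probability $p$. Open a run $(\pi,i)$ for all $\pi\in\mathcal P$ and $i\in I_0$.
>
> For stages $j=0,\dots,J$, using only the agents in $I_j$:
>
> 1. Reset each $\mathcal L_i$ to arms whose lifts form a basis of maximal volume of $\operatorname{span}\{\tilde x:x\in\mathcal X\}$.
> 2. For $\tau=1,\dots,6n$:
>    - While some $\pi$ has more than $m4^{-j}/2$ heavy runs, perform an *update*: for each heavy run $(\pi,i)$ of that policy, append its trace to $\mathcal L_i$.
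>    - Let $\lambda_\tau=D2^k/n$, where $2^k$ is the largest power of two dividing $\tau$. Agent $i$ pulls $a_i$, and a spanner of $\{x:s_i(x)\le\lambda_\tau\}$ if this set is nonempty. Every run of agent $i$ whose request lies in the set advances one step, using (1).
> 3. Keep each agent of $I_j$ in $I_{j+1}$ independently with probability $1/2$.
>
> Return $S_\pi=\sum_j2^j\sum_i\psi_i(Z_{\pi,i})$, where the inner sum is over the runs $(\pi,i)$ that finished in stage $j$.

**Lemma 6.1 (Accuracy and Cost of Replay).** *Let $n\le T$, $L\le h\le N$, $|\mathcal P|\le e^h$ and $|\psi_i|\le1$. Replay lasts at most $CdLn$ rounds. W.h.p., for all $\pi\in\mathcal P$,*
$$\Big|S_\pi-p\sum_{i\in I}\mathbb E\psi_i(Z_{\pi,i})\Big|\le CL\sqrt{mh}.$$
*The expected regret of its spanner pulls is at most*
$$Cd^3L^4\Big(pn\sum_{i\in I}\delta_i+p\max_{\pi\in\mathcal P}\sum_{i\in I}\mathbb E\ell_{\pi,i}+b\sqrt{mh}+m\Big).$$

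**Tests.** Rare agents with a very bad incumbent must be oversampled. To perform *test $k$*, an agent runs a fresh Solo through phase $k$ and pulls $a_i$ exactly $2L4^k$ times. The test *fires* if $\hat\mu_k$ exceeds the average reward of $a_i$ by more than $4\cdot2^{-k}$.

> **Algorithm 2: Shared Replay**
>
> If $N\le d^2L^4H$, every agent runs Solo. Otherwise set $Q=\sqrt{NH}/(dL)$ and $\beta=1/(d^2L^3)$, so that $L\le Q\le\beta N$. Increase all code lengths by $1$, and add Solo to $\Pi$ with code length $1$.
>
> In epoch $n$, let $p_k=Q2^{-k}/(N\sigma)$, and let $k_0$ be the least $k\ge0$ with $p_k\le\beta$.
>
> 1. **Repair.** If $k_0\ge1$, every agent performs test $k_0$. If it fires, the agent replaces $a_i$ by $\hat x_{k_0}$.
> 2. **Flag.** Agent $i$ draws $U_i$ uniformly in $[0,1]$. It performs new tests $k=k_0,k_0+1,\dots$ as long as $2^{-k}\ge\sigma$, $U_i\le p_k$ and none has fired. Let $\mathcal F$ be the set of agents for which a test fires, and let $k_i$ be its index.
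> 3. **Evaluate.** For levels $h=Q,Q/2,\dots$ with $h\ge\max(L,Q^2/(\beta N))$, let $\mathcal P$ contain the policies with $h(\pi)\le h$ that have not been discarded in this epoch.
>    - Obtain $S_\pi$ from Replay on all agents, with $p=Q^2/(hN)$ and $\psi(z)=\max(-1,\min(1,z/(13b)))$.
>    - Obtain $S'_\pi$ from Replay on $\mathcal F$, with $p=1$ and $\psi'_i(z)=\min\big(1,(z-13b)_+/(13n2^{-k_i})\big)$.
>    - Set $\hat g_h(\pi)=13b\,(hS_\pi/Q^2+S'_\pi/Q)$ and $\rho_h=C_1L(b/Q)\sqrt{h(h+|\mathcal F|)}$. Discard $\pi$ if $\hat g_h(\pi)<-\rho_h$.
> 4. **Deploy.** Take the evaluated pair $(\pi,h)$ that maximizes $\hat g_h(\pi)-\rho_h$. If this value is positive, every agent executes a new guarded run of $\pi$ with real pulls. It adopts one of the $n$ requested arms, chosen uniformly, as its incumbent.

Here $C_1$ is a large absolute constant. We insert idle rounds before step 4 so that the epoch lasts exactly $C_2dL^2n$ rounds, for a large integer constant $C_2$.

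### 6.2 Theoretical analysis

**Competing with a family of policies.**

**Theorem 6.2 (Oracle Inequality).** *For every population and every $\pi\in\Pi$, Shared Replay satisfies*
$$R_T\le CdL^3N\big(1+r_\pi(G_N,\lceil T/d\rceil)\big)+Cd^{5/2}L^6\sqrt{NT}\Big(\sqrt H+\frac{h(\pi)}{\sqrt H}\Big).$$

**Competing with all policies.** A population with few types has a nearly optimal policy with a short description. This gives the main result.

**Theorem 6.3 (Instance-Optimal Regret).** *For every $H\ge1$, there is a controller, depending only on $\mathcal X,N,T,H$, such that for every population and every $\varepsilon\in[1/T,1]$,*
$$R_T\le CdL^3\,NB_T(G_N)+Cd^3L^7\Big[NT\varepsilon+\sqrt{NT}\Big(\sqrt H+\frac{M_\varepsilon}{\sqrt H}\Big)\Big].$$

Take $\varepsilon=\max(1/T,(NT)^{-2/(d+5)})$, and let $H$ be the bound of Theorem 5.3.

**Corollary 6.4 (Arbitrary Populations).** *A controller that knows only $\mathcal X,N,T$ achieves, for all $\theta_1,\dots,\theta_N\in\mathbb B$,*
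$$R_T\le CdL^3\,NB_T(G_N)+C_dL^{d+7}\Big(N+(NT)^{\frac{d+3}{d+5}}\Big).$$

Suppose the agents are drawn independently from an arbitrary $G$. By Proposition 5.1, the first term is then, in expectation, at most $CdL^3$ times the regret of the best multi-agent algorithm designed for $G$.

**Lower bound.**

**Theorem 6.5 (The Cost of Learning the Population).** *Let $d\ge2$ and $\kappa\ge1$. Let $M$ be a divisor of $N$ with*
$$M\le c_d\sqrt{\frac T{\kappa L}}\;\max\Big(1,\frac{\sqrt{MT/N}}{\kappa L}\Big)^{(d-1)/2}.$$
*There is a finite arm set on which, for every controller, some population with at most $M$ distinct parameters has*
$$R_T\ge c\sqrt{MNT}\qquad\text{and}\qquad NB_T(G_N)\le\sqrt{MNT}/\kappa .$$

For $M=N$, the condition holds when $N\le c_dT^{(d+1)/4}(\kappa L)^{-d/2}$. Taking $\kappa$ to be a small power of $T$, and using Corollary 6.4 in the other direction, gives the threshold.

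**Corollary 6.6 (Threshold on the Number of Agents).** *Fix $d\ge2$ and $\alpha>0$, and let $N=\lceil T^\alpha\rceil$. For some $\eta>0$ and all large $T$:*

1. *If $\alpha>(d+1)/4$, then on every arm set one controller has $R_T/N\le CdL^3B_T(G_N)+T^{1/2-\eta}$ for all populations.*
2. *If $\alpha<(d+1)/4$, then on some arm set every controller has a population with $R_T/N\ge c\sqrt T$ and $B_T(G_N)\le T^{1/2-\eta}$.*

In the second case, $N\sqrt T$ is of order $(NT)^{(\alpha+1/2)/(\alpha+1)}$. This exponent tends to $(d+3)/(d+5)$ at the threshold. So the exponent in Corollary 6.4 cannot be lowered, whatever polylogarithmic factors are allowed.

**Discussion.** The table lists the additive terms for fixed $d$, up to logarithms. The first two rows follow from Theorem 6.3 with $\varepsilon=1/T$.

| Population | Tuning | Term added to $NB_T(G_N)$ |
|---|---|---|
| At most $M$ distinct parameters | $H=M$ | $N+\sqrt{MNT}$ |
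| The same, with $M$ unknown | $H=1$ | $N+M\sqrt{NT}$ |
| Arbitrary | Corollary 6.4 | $N+(NT)^{(d+3)/(d+5)}$ |

The clusters need not be separated or balanced. The cost of assigning agents to clusters, which earlier analyses bound through a separation parameter, is replaced by the oracle's own regret. In the last row, a Euclidean notion of type would have given the threshold $T^{d/2}$.

## 7 Conclusion

Sample sharing can compete with full knowledge of the population, without a structural hypothesis. The number of agents needed for a polynomial gain is $T^{(d+1)/4}$ in the worst case, and this exponent comes from the anisotropy of regret.

The results have limits. They concern network regret and Gaussian noise of known variance. The algorithm enumerates policies, so it is not computationally efficient. We do not claim that the powers of $d$ and $L$ are optimal, or that the last term of Corollary 6.4 is tight for each $N$ above the threshold.

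## A Appendix: Technical lemmas

**Proof of Lemma 4.1.** Work in the span of $\mathcal S$; the case $\mathcal S=\{0\}$ is trivial. Choose the list that maximizes the determinant of $A=\sum_jz_jz_j^\top$.

Fix $x\in\mathcal S$ and let $A'=A+xx^\top$. Removing a vector $z$ from the enlarged list multiplies $\det A'$ by $1-z^\top A'^{-1}z$. By maximality, $x$ minimizes $z^\top A'^{-1}z$ among the $2d+1$ vectors. These quantities sum to at most $d$, so $x^\top A'^{-1}x\le1/2$.

The Sherman–Morrison formula gives $x^\top A^{-1}x\le1$. Take $c_j=z_j^\top A^{-1}x$. ∎

**Proof of Lemma 4.2.** Phase $k$ lasts $8d^2L4^k$ rounds. Each $\bar y_j$ is within $2^{-k}/\sqrt{2d}$ of its mean, except with probability $2e^{-L}$. By Cauchy–Schwarz, w.h.p. all estimates have error at most $2^{-k}$.

An optimal arm therefore survives, item 1 holds, and all arms of $\mathcal X_k$ have gap at most $8\cdot2^{-k}$. Summing over phases gives $128d^2L2^k$.

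If round $t$ lies in a phase $k\ge1$, then $t\ge2d^2L4^k$, which gives the last bound. In phase $0$, use $2t\le2\sqrt{8d^2Lt}$. ∎

**Lemma A.1 (Lists Change Rarely).** *In one stage of Replay, each list is extended fewer than $D$ times.*

*Proof.* Let $q\le d+1$ be the dimension of the span of the lifted arms, and take determinants in this span. Let $\Phi=\sum_E|\det E|$, where $E$ ranges over the sublists of $q$ lifted arms of $\mathcal L_i$. Initially $\Phi$ equals the maximal determinant $\Phi_0$.

Cramer's identity reads $\det(E)\,\tilde x=\sum_{\tilde z\in E}\pm\det(E\setminus\tilde z,\tilde x)\,\tilde z$. Apply $w^\top$, take absolute values and sum over $E$:
$$\Phi\,|w^\top\tilde x|\le\sum_{|E'|=q-1}|\det(E',\tilde x)|\ \sum_{z\in\mathcal L_i}|w^\top\tilde z| .$$
Hence $\sum_{E'}|\det(E',\tilde x)|\ge s_i(x)\Phi$. By counting only the sublists with exactly one new arm, we see that appending a heavy trace at least doubles $\Phi$.

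After $u$ extensions, $2^u\Phi_0\le\Phi\le(q+un)^q\Phi_0$. This is false for $u=dL$, because $n\le T$ and $2^{dL}>(2dLT)^{2d}$. ∎

**Lemma A.2 (Guarded Runs).** *For a run $(\pi,i)$, let $W=\max_{t\le n}|Z_t-\sum_{s\le t}(\delta_i-\Delta_i(x_s))|$. Then $\mathbb P(W\ge ub)\le2e^{-2500Lu^2}$ for $u>0$, and:*

1. *$\mathbb EZ_{\pi,i}=n\delta_i-\mathbb E\ell_{\pi,i}$;*
2. *$\ell_{\pi,i}\le n\delta_i+6b+3W$, and so $\mathbb E\ell_{\pi,i}\le n\delta_i+9b$;*
3. *if $W\le b$, then $-10b\le Z_{\pi,i}\le n\delta_i+b$;*
4. *$\mathbb E\ell_{\pi,i}\le2r_\pi(\theta_i,n)+C$.*

*Proof.* The process inside $W$ is a random walk with $\mathcal N(0,2)$ increments. This gives the tail bound and item 1.

For item 2, consider the regret in excess of $\delta_i$ per step. It is at most $2b+W+2$ while the run follows $\pi$, at most $3b+2W+2$ while it follows Solo, and zero afterwards.

Item 3 follows from item 2 and $|Z_{\pi,i}-n\delta_i+\ell_{\pi,i}|\le W$.

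For item 4, w.h.p. $W\le b$ and the copy of Solo has regret at most $b$. The second switch then never occurs. If the first switch occurs, $\pi$ has already paid more than $b$, and Solo adds at most $b$. So the run pays at most twice as much as an uninterrupted run of $\pi$. ∎

## B Appendix: Accuracy and cost of Replay

We prove Lemma 6.1. There are at most $L$ stages, each of $6n(2d+1)$ rounds, which gives the duration.

**The simulated runs have the correct law.** For the analysis, complete all unfinished or unopened runs with fictitious rewards. Fix $\pi$.

Whether a run advances is decided before the corresponding pulls are made. By (1), its two noise variables are then independent standard Gaussians, conditionally on the past and on all coins that define $I_0,I_1,\dots$. Different agents use different pulls.

Thus the noise array of the runs $(\pi,i)_{i\in I}$ is revealed in a predictable order. At any time, its unrevealed entries are independent standard Gaussians, independent of the past and of the coins. This has two consequences:

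- The completed runs of $\pi$ are independent guarded runs, independent of the coins.
- The coins tossed at the end of a stage are independent of the past and of these completed runs jointly.

No independence between different policies is needed.

**Few runs stay unfinished.** Fix a stage $j$ and a run. We count the steps at which the run is unfinished, not heavy, and does not advance.

Fix a version of the list and a pending request, of sensitivity $s$. Let $k\ge0$ be minimal with $D2^k/n\ge s$. Any $2^k$ consecutive steps include one with $\lambda_\tau\ge s$. So this pair accounts for at most $2^k-1\le2ns/D$ such steps.

For a fixed version, the requests that are pending while the run is not heavy have total sensitivity below $1$, since they all belong to the trace of the last one. There are at most $D$ versions by Lemma A.1. The count is therefore at most $2n$.

A run that is unfinished after the stage has advanced fewer than $n$ times, so it was heavy on at least $3n$ of the $6n$ steps. After the updates of each step, at most $m4^{-j}/2$ runs of $\pi$ are heavy. Let $\mathcal U_j\subset I_j$ be the set of agents whose run of $\pi$ is unfinished after stage $j$. Then
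$$|\mathcal U_j|\le m4^{-j}.\tag{2}$$

**Accuracy.** Write $X_i=\psi_i(Z_{\pi,i})$. Let $Y_j$ be the contribution of stages $0,\dots,j$ to $S_\pi$, plus $2^j\sum_{i\in\mathcal U_j}X_i$.

We have $Y_0=\sum_{i\in I_0}X_i$. By Bernstein's inequality, it is within $C\sqrt{mh}$ of $p\sum_{i\in I}\mathbb EX_i$, except with probability $2e^{-2h}$. Next,
$$Y_{j+1}-Y_j=2^j\sum_{i\in\mathcal U_j}\big(2\cdot\mathbf 1\{i\in I_{j+1}\}-1\big)X_i .$$
By (2) and Hoeffding's inequality for the coins, this is at most $2\sqrt{mh}$ in absolute value, except with probability $2e^{-2h}$. Finally, $|Y_J-S_\pi|\le m2^{-J}\le2\sqrt{mh}$. A union bound over stages and policies proves the accuracy claim.

**Cost.** Taking $w=(-\theta_i,\mu(\theta_i))$ in the definition of sensitivity gives
$$\textstyle\Delta_i(x)\le s_i(x)\sum_{z\in\mathcal L_i}\Delta_i(z).$$
Also $\sum_{\tau\le6n}\lambda_\tau\le CDL$. So the spanner pulls of stage $j$ cost at most $CdDL$ times the total gap of the lists at the end of that stage.

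We have $\mathbb E|I_j|\le m2^{-j}$ and $m2^{-j}\ge L$, so w.h.p. $|I_j|\le4m2^{-j}$. Each update extends more than $m4^{-j}/2$ lists. By Lemma A.1, there are at most $8D2^j$ updates. Each adds a total gap of at most
$$\Lambda_j=\max_{\pi\in\mathcal P}\sum_{i\in I_j}\ell_{\pi,i}.$$
The total gap of the lists is therefore at most $Cdm+8D2^j\Lambda_j$.

To bound $\Lambda_j$, let $\ell'_{\pi,i}=(\ell_{\pi,i}-n\delta_i)_+$, which is at most $\min(\ell_{\pi,i},6b+3W)$. Splitting on the event $W\le b$ and using Lemma A.2,
$$\mathbb E\exp(\ell'_{\pi,i}/b)\le1+C\,\mathbb E\ell_{\pi,i}/b+Ce^{-L}.$$
Each agent belongs to $I_j$ with probability $p2^{-j}$, independently of the runs of $\pi$. Hence
$$\log\mathbb E\exp\Big(\sum_{i\in I_j}\ell'_{\pi,i}/b\Big)\le Cp2^{-j}\sum_{i\in I}\mathbb E\ell_{\pi,i}/b+C .$$
Bound the maximum of these exponentials by their sum over at most $e^h$ policies, and apply Jensen's inequality. This gives
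$$2^j\,\mathbb E\Lambda_j\le pn\sum_{i\in I}\delta_i+Cp\max_\pi\sum_{i\in I}\mathbb E\ell_{\pi,i}+Cb2^jh .$$
Since $2^jh\le\sqrt{mh}$, summing over the stages proves the cost bound. ∎

## C Appendix: Oracle inequality

We prove Theorem 6.2. If $N\le d^2L^4H$, Solo pays at most $CNd\sqrt{LT}\le Cd^2L^{5/2}\sqrt{NTH}$. If $T\le C_2dL^2$, the trivial bound $2NT$ suffices.

Otherwise, every epoch that starts has $n\le2T/(C_2dL^2)\le T/d$. There are at most $L$ epochs, and their values $b=b_n$ satisfy
$$\textstyle\sum_nb_n\le C\sqrt{dT/L}.\tag{3}$$
We analyze the last epoch as if it were completed. Every test has $2^{-k}\ge\sigma/2$, so steps 1 and 2 last $O(n)$ rounds. Step 3 has at most $L$ levels and step 4 lasts $2n$ rounds. The epoch therefore fits in its allotted time.

Fix an epoch. Let $\omega=(n/N)\sum_i\delta_i$, computed after the repair. Conditionally on the repaired incumbents, define
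$$v(\pi)=\frac1N\sum_i\mathbb E\ell_{\pi,i},\qquad g(\pi)=\frac1N\sum_i\mathbb EZ_{\pi,i}=\omega-v(\pi).$$

**Step 1: tests.** By Lemma 4.2, w.h.p. a test $k$ that fires has $\delta_i>2\cdot2^{-k}$, and one that does not fire has $\delta_i\le6\cdot2^{-k}$. So the repair increases no gap and leaves $\delta_i\le6\cdot2^{-k_0}$. This bound is trivial if $k_0=0$. We condition on such an outcome.

Extend $k_i$ to all agents, as the first test of step 2 that would fire if $U_i$ were ignored. Set $k_i=\infty$ if there is none, and $p_\infty=0$. Given $k_i$, agent $i$ is flagged with probability $p_{k_i}\le\beta$. W.h.p.,
$$2\cdot2^{-k_i}<\delta_i\le12\cdot2^{-k_i}\ \text{ if }k_i<\infty,\qquad\delta_i\le12\sigma\ \text{ if }k_i=\infty .\tag{4}$$
In particular, flagged agents have $n\delta_i\ge b$, and $\mathbb E|\mathcal F|\le Q\omega/b+C$.

Since $b\sigma=10^4d^2L$, the Solo pulls cost at most $CbQ/\beta$ in step 1. In step 2 their expected cost is at most $CN\sum_kp_kd^2L2^k\le CLbQ$.

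**Step 2: confidence intervals.** Set $\psi_i'=0$ when $k_i=\infty$. By (4) and Lemma A.2(3), a run independent of the tests satisfies w.h.p.
$$Z_{\pi,i}=13b\,\psi(Z_{\pi,i})+\frac{13bN}{Q}\,p_{k_i}\psi'_i(Z_{\pi,i}).$$
The two sides always differ by at most $|Z_{\pi,i}|$. By Cauchy–Schwarz, their expectations differ by at most $C/N$.

At level $h$, the first Replay has $m=pN=Q^2/h$. By Lemma 6.1, $13bhS_\pi/Q^2$ estimates the population average of the first term's expectation within $CLbh/Q$.

The second Replay estimates
$$V_\pi=\sum_{i\in\mathcal F}\mathbb E[\psi_i'(Z_{\pi,i})\mid k_i]$$
within $CL\sqrt{h(h+|\mathcal F|)}$. The population average of the second term's expectation is $13b\,\mathbb EV_\pi/Q$.

Now $V_\pi$ is a sum of independent variables in $[0,1]$, with variance at most $\mathbb E|\mathcal F|$. Bernstein's inequality gives w.h.p., for all $\pi$ with $h(\pi)\le h$,
$$|V_\pi-\mathbb EV_\pi|\le C\sqrt{h(h+\mathbb E|\mathcal F|)} .$$
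It also shows that $h+|\mathcal F|$ and $h+\mathbb E|\mathcal F|$ are w.h.p. within a constant factor of each other. For $C_1$ large enough, w.h.p. all evaluated pairs therefore satisfy
$$|\hat g_h(\pi)-g(\pi)|\le\rho_h\le CL\Big(\frac{bh}Q+\sqrt{\frac{\omega bh}{Q}}\Big)\le\frac\omega8+CL^2\frac{bh}Q .\tag{5}$$

**Step 3: cost of the epoch.** Every policy evaluated at level $h$ has
$$v(\pi)\le2\omega+CL^2bh/Q .$$
For $h=Q$, this is Lemma A.2(2). Otherwise the policy survived level $2h$, so $g(\pi)\ge-2\rho_{2h}$ and (5) applies.

Since $pN=Q^2/h\le\beta N$ and $\sqrt{mh}=Q$, the first Replay costs at most
$$Cd^3L^4\big(\beta N(\omega+1)+L^2bQ\big).$$
By Lemma A.2(2) and the bound $n\delta_i\ge b$ on $\mathcal F$, the second costs at most $Cd^3L^4(n\sum_{i\in\mathcal F}\delta_i+bh)$. Its expectation is at most $Cd^3L^4(\beta N\omega+bQ)$.

A deployed policy has $g(\pi)>0$ by (5), so its requests cost at most $N\omega$ in expectation.

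Let $\bar\omega_n$ be the expectation of $(n/N)\sum_i\delta_i$ before the repair. Pulls of incumbents cost at most $CdL^2N(\bar\omega_n+1)$. Adding the tests and at most $L$ levels, the expected regret of epoch $n$ is at most
$$CdL^2N(\bar\omega_n+1)+Cd^3L^7b_nQ .\tag{6}$$

**Step 4: progress.** Deploying $\hat\pi$ makes the conditional expectation of $(n/N)\sum_i\delta_i$ equal to $v(\hat\pi)=\omega-g(\hat\pi)$. By (5), step 4 of the algorithm thus lowers this quantity in expectation by at least $\max(0,\hat g_h(\pi)-\rho_h)$, for every evaluated pair.

Suppose the comparator has $h(\pi)\le Q$. Let $h^*$ be the smallest level that is at least $h(\pi)$. Then
$$h^*\le2\max\big(h(\pi),L,Q^2/(\beta N)\big).$$
If $g(\pi)\ge0$, the policy is never discarded, and the new expected value is at most $v(\pi)+2\rho_{h^*}$. If $g(\pi)<0$, it is at most $\omega<v(\pi)$.

Use (5) and Lemma A.2(4), and recall that $n$ doubles in the next epoch:
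$$\bar\omega_{2n}\le\frac{\bar\omega_n}2+4r_\pi(G_N,n)+C+CL^2b_n\Big(\frac{h(\pi)+L}Q+\frac Q{\beta N}\Big).\tag{7}$$
If $h(\pi)>Q$, compare with Solo instead. It has $v\le Cb\le Cb\,h(\pi)/Q$, so (7) still holds.

**Step 5: summation.** Sum (7), starting from $\bar\omega_1\le2$, and insert the result in (6). With (3),
$$R_T\le CdL^3N\big(1+r_\pi(G_N,\lceil T/d\rceil)\big)+C\sqrt{\frac{dT}L}\Big(\frac{dL^4N(h(\pi)+L)}Q+d^3L^7Q\Big).$$
Substituting $Q=\sqrt{NH}/(dL)$ proves the theorem. ∎

## D Appendix: Instance-optimal regret

Let $\theta'$ be an $\varepsilon$-match of $\theta$. Then $|x^\top(\theta'-\theta)|\le\Delta_\theta(x)/2+\varepsilon$ for all arms. It follows that $|\mu(\theta')-\mu(\theta)|\le\varepsilon$ and
$$|\Delta_{\theta'}(x)-\Delta_\theta(x)|\le\Delta_\theta(x)/2+2\varepsilon .\tag{8}$$
In particular, $\theta$ is a $3\varepsilon$-match of $\theta'$.

**Lemma D.1 (Transfer Between Matches).** *For every policy $\pi$ and every $\varepsilon\ge1/T$, there is a policy $\pi^\varepsilon$ such that*
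$$r_{\pi^\varepsilon}(\theta',T)\le Cr_\pi(\theta,T)+Cd^2LT\varepsilon$$
*whenever $\theta,\theta'\in\mathbb B$ and $\theta'$ is an $\varepsilon$-match of $\theta$.*

*Proof.* If $\varepsilon\ge(TL)^{-1/2}$, take Solo. Otherwise let $V=1/\varepsilon\in(\sqrt{TL},T]$.

The policy $\pi^\varepsilon$ first runs Solo through the first phase $k$ with $2^{-k}\le V/T$. This costs at most $Cd^2LT\varepsilon$. It then starts $\pi$, and switches permanently to $\hat x_k$ once the sum of $\hat\mu_k-y_t$ over the rounds of $\pi$ exceeds $4V$. The policy is cut off at round $T$.

For an uninterrupted run of $\pi$, let $Y=\min(V,\sum_{t\le T}\Delta_{\theta'}(x_t))$. Under $\theta'$, w.h.p. the monitored sum stays within $3V$ of the regret paid by $\pi$. If the switch occurs, then $Y=V$, and the regret after Solo is at most $7V+2+2V$. If it does not occur, this regret is at most $7Y$. In both cases it is at most $11Y$.

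Let $P$ and $P'$ be the laws of the uninterrupted run under $\theta$ and $\theta'$. By Definition 5.2 and (8),
$$2\,\mathrm{KL}(P\|P')\le\varepsilon r_\pi(\theta,T)+\varepsilon^2T,\qquad\mathbb E_PY\le\tfrac32r_\pi(\theta,T)+2\varepsilon T .$$
The Donsker–Varadhan inequality, with $e^{-u}\le1-u/2$ on $[0,1]$, gives
$$-\mathbb E_PY/V\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{-Y/V}\le\mathrm{KL}(P\|P')-\mathbb E_{P'}Y/(2V).$$
Hence $\mathbb E_{P'}Y\le4r_\pi(\theta,T)+5\varepsilon T$. ∎

**Proof of Theorem 6.3.** Fix a $1/T$-net of $\mathbb B$ with at most $(3T)^d$ points. Consider each distribution $G'$ on this net whose weights are multiples of $1/N$. Choose a policy $\pi_{G'}$ with $r_{\pi_{G'}}(G',T)\le B_T(G')+1$.

Let $\Pi$ consist of the policies $(\pi_{G'})^{3\varepsilon'}$, where $\varepsilon'\in[1/T,4]$ is a power of two. If $G'$ has $M$ atoms, assign the code length $3dLM$. There are at most $Le^{dLM}$ such policies, so $\sum e^{-h(\pi)}\le1$. Run Shared Replay with this family and the parameter $dLH$.

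Now fix a population and $\varepsilon$. Take $M_\varepsilon$ points as in Definition 5.2 and round them to the net. Each $\theta_i$ then has a $2\varepsilon$-match $\theta_i'$ among them. Let $G'$ be the empirical distribution of the $\theta'_i$, and choose $\varepsilon'\in[2\varepsilon,4\varepsilon)$.

Lemma D.1 gives $B_T(G')\le CB_T(G_N)+Cd^2LT\varepsilon$. Since $\theta_i$ is a $3\varepsilon'$-match of $\theta_i'$, a second application shows that $\pi=(\pi_{G'})^{3\varepsilon'}$ has
$$r_\pi(G_N,T)\le CB_T(G_N)+Cd^2LT\varepsilon,\qquad h(\pi)\le3dLM_\varepsilon .$$
Theorem 6.2 concludes the proof. ∎

## E Appendix: Upper bound on the number of types

We prove Theorem 5.3. If $\mathcal X$ has one arm, it suffices to round the mean of that arm. Otherwise let $K=\operatorname{conv}\mathcal X$, and take interiors and derivatives within its affine hull.

We use the following facts (Nesterov and Nemirovski, 1994, Chapter 2; Nesterov, 2004, Chapter 4). The body $K$ has a self-concordant barrier $\varphi$ with parameter $\nu\le Cd$, and:

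- **(a)** $\nabla\varphi(z)^\top(x-z)\le\nu$ for interior $z$ and $x\in K$.
- **(b)** The conjugate $\varphi^*$ is self-concordant, its gradient inverts $\nabla\varphi$, and its Hessian at $\nabla\varphi(z)$ is $\nabla^2\varphi(z)^{-1}$.
- **(c)** A self-concordant $F$ satisfies $(\nabla F(y)-\nabla F(z))^\top(y-z)\ge t^2/(1+t)$, where $t=\|y-z\|_{\nabla^2F(z)}$.

Write $\|\cdot\|_z$ for the norm defined by $\nabla^2\varphi(z)$, and $\|\cdot\|_z^*$ for its dual seminorm on $\mathbb R^d$. We use $\mu(u)$ and $\Delta_u$ for all $u\in\mathbb R^d$.

**Nearly optimal arms.** For $\gamma>0$, let $z=z_\gamma(u)$ maximize $u^\top z-\gamma\varphi(z)$. Fix $x\in\mathcal X$. Apply (c) to $z$ and $y=(x+z)/2$, and apply (a) at $y$. Since $t^2/(1+t)\ge t-1$,
$$\tfrac12\|x-z\|_z-1\le\nu+\frac{u^\top(z-x)}{2\gamma},\qquad\text{so}\qquad\|x-z\|_z\le2\nu+2+\frac{\Delta_u(x)}\gamma .\tag{9}$$

**Labels for directions.** Fix $\eta\in(0,1]$. Let $\Gamma=\{\eta,2\eta,4\eta,\dots\}$, ending at the first value that is at least $2\sqrt d$.

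Let $u$ lie on a facet of $[-1,1]^d$, and let $P$ be the projection onto the directions of that facet. Label $u$ by its facet and by the cell that contains
$$P\Big(u+\sum_{\gamma\in\Gamma}z_\gamma(u)\Big)$$
in a grid with cells of diameter at most $\sqrt\eta$. There are at most $C_d(|\Gamma|/\sqrt\eta)^{d-1}$ labels.

If $u$ and $u'$ have the same label, then $v=u'-u$ satisfies $Pv=v$. Therefore
$$\|v\|_2^2+\sum_{\gamma\in\Gamma}v^\top\big(z_\gamma(u')-z_\gamma(u)\big)\le\sqrt\eta\,\|v\|_2 .$$
By (b) and (c), the term of index $\gamma$ is at least $\gamma t^2/(1+t)\ge0$, where $t=\|v\|^*_{z_\gamma(u)}/\gamma$. Hence $\|v\|_2\le\sqrt\eta$, and each term is at most $\eta$. As $\eta\le\gamma$, this forces $t\le2$, and then $\|v\|^*_{z_\gamma(u)}\le\sqrt{3\eta\gamma}$.

Let $x^*$ be optimal for $u$. Given $x$, choose $\gamma\in\Gamma$ with $\Delta_u(x)\le\gamma\le2(\Delta_u(x)+\eta)$. Applying (9) to $x$ and $x^*$ gives
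$$|v^\top(x-x^*)|\le C_d\sqrt{\eta(\Delta_u(x)+\eta)} .\tag{10}$$

**Labels for parameters.** Write $\theta\in\mathbb B$ as $\rho u$, with $\rho=\|\theta\|_\infty$ and $u$ on a facet. Label $\theta$ by the label of $u$, by $\lfloor\sqrt{\rho/\eta}\rfloor$, and by $\lfloor\mu(\theta)/\eta\rfloor$.

The first two components determine $\theta$ within $C_d\sqrt\eta$. Given them, the third takes at most $C_d/\sqrt\eta$ values. So there are at most $C_d|\Gamma|^{d-1}\eta^{-(d+1)/2}$ labels.

Let $\theta=\rho u$ and $\theta'=\rho'u'$ share a label. Then $|\rho'-\rho|\le2\sqrt{\eta\rho}+\eta$. Put $w=\theta'-\theta=\rho'v+(\rho'-\rho)u$. We have $\Delta_\theta=\rho\Delta_u$, $\Delta_u\le2\sqrt d$ and $\rho'\le\min(1,2\rho+2\eta)$. With (10), these give
$$|w^\top(x-x^*)|\le C_d\sqrt{\eta(\Delta_\theta(x)+\eta)} .$$
Consequently
$$0\le\mu(\theta')-\theta'^\top x^*=\max_x\big[w^\top(x-x^*)-\Delta_\theta(x)\big]\le C_d\eta .$$
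Since $|\mu(\theta')-\mu(\theta)|\le\eta$, we get $|w^\top x^*|\le C_d\eta$. Thus $(w^\top x)^2\le C_d\eta(\Delta_\theta(x)+\eta)$ for every arm.

Take $\eta=\varepsilon/C_d$, so that $|\Gamma|\le C_dL$. One representative per label then provides an $\varepsilon$-match of every point of $\mathbb B$. ∎

## F Appendix: The cost of learning the population

We prove Theorem 6.5. For a large absolute constant $C_3$, set
$$m=\frac NM,\quad\zeta=(mT)^{-1/4},\quad r_0=T\zeta^2=\sqrt{\frac{MT}N},\quad w^2=\frac{C_3d^2\kappa L}{r_0},\quad\lambda^2=\frac{C_3\kappa L}T .$$
Since $r_0\le\sqrt T$, we have $\zeta\le w/8$ and $\zeta^2\le\lambda/4$.

**Construction.** Take a maximal $w$-separated set of unit vectors $v_j$. It has at least $\max(1,c_dw^{-(d-1)})$ elements. For each $j$, choose a unit vector $v'_j$ at distance $\zeta$ from $v_j$. The arms are all $v_j$, all $v_j'$, and the coordinate vectors.

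Take the radii $\rho_k=1-k\lambda\ge1/2$, for $k\ge0$. There are at least $1/(2\lambda)$ of them. If the constant in the theorem is small enough, there are at least $M$ pairs $(j,k)$.

Assign a group of $m$ agents to each of $M$ distinct pairs. The common parameter of a group is either $\rho_kv_j$ or $\rho_kv_j'$. This defines $2^M$ populations. For a parameter $\rho v$ of this form,
$$\Delta_{\rho v}(x)=\rho\|x-v\|_2^2/2\ge\|x-v\|_2^2/4 .$$

**The oracle.** A policy that knows $G_N$ proceeds in three steps.

1. If $w\le2$, it pulls each coordinate vector $\lceil CdL/w^2\rceil$ times and estimates $\theta$ within $w/32$. The normalized estimate is within $w/4$ of $v_j$, which identifies $j$. The cost is at most $Cd^2L/w^2\le r_0/(3\kappa)$. If $w>2$, there is only one $j$.
2. If $\lambda\le1/2$, it pulls $v_j$ for $\lceil CL/\lambda^2\rceil$ rounds. The mean reward is within $\zeta^2/2$ of $\rho_k$, so this identifies $k$. The cost is at most $CL\zeta^2/\lambda^2\le r_0/(3\kappa)$. If $\lambda>1/2$, there is only one $k$.
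3. It plays the optimal arm of the atom of $G_N$ indexed by $(j,k)$.

The identification fails with probability at most $(2d+2)e^{-L}$. The hypothesis forces $\kappa\le T$, so failure costs at most $r_0/(3\kappa)$. Hence $NB_T(G_N)\le Nr_0/\kappa=\sqrt{MNT}/\kappa$ for all $2^M$ populations.

**Any controller.** Consider two populations that differ only in one group, with parameters $\rho v$ and $\rho v'$. Let $P,P'$ be the laws of the interaction, and let $R,R'$ be the expected regrets of that group.

For a unit vector $x$,
$$|x^\top(v-v')|=\tfrac12\big|\|x-v'\|_2^2-\|x-v\|_2^2\big|\le\zeta\big(\|x-v\|_2+\zeta/2\big).$$
Summing over the $mT$ pulls of the group gives
$$\mathrm{KL}(P\|P')\le4\zeta^2R+mT\zeta^4/4=4\zeta^2R+1/4 .$$
So either $R\ge\zeta^{-2}=\sqrt{mT}$, or the divergence is at most $17/4$.

In the latter case, let $E$ be the event that at least half of the group's pulls are at distance at least $\zeta/2$ from $v$. The group's regret is at least $mT\zeta^2/32$ on $E$ under $P$, and on $E^c$ under $P'$. The Bretagnolle–Huber inequality gives $P(E)+P'(E^c)\ge e^{-17/4}/2$.

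In both cases, $R+R'\ge c\sqrt{mT}$. Sum over the groups and average over the $2^M$ populations. One of them has $R_T\ge cM\sqrt{mT}=c\sqrt{MNT}$. ∎

## References

- Adusumilli, Gu, Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.
- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Bhaskara, Mahabadi, Vakilian (2023). Tight bounds for volumetric spanners and applications. NeurIPS.
- Bronshtein, Ivanov (1975). The approximation of convex sets by polyhedra. Siberian Math. J.
- Cherkaoui, Barlier, Colin (2025). Adaptive sample sharing for multi agent linear bandits. ICML; arXiv:2309.08710.
- Do, Nguyen-Tang, Arora (2023). Multi-agent learning with heterogeneous linear contextual bandits. NeurIPS.
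- Dudík et al. (2011). Efficient optimal learning for contextual bandits. UAI.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory.
- Duong, Wang, Zhang (2024). Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS.
- Gentile, Li, Zappella (2014). Online clustering of bandits. ICML.
- Hazan, Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. JMLR.
- Hu, Chen, Jin, Li, Wang (2021). Near-optimal representation learning for linear bandits and linear RL. ICML.
- Huang, Zhou, Yang, Diggavi (2025). On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943.
- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. NeurIPS.
- Kveton et al. (2021). Meta-Thompson sampling. ICML.
- Langberg, Schulman (2010). Universal ε-approximators for integrals. SODA.
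- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Lu, Zhang (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.
- Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Nesterov, Nemirovski (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. Operations Research.
- Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium.
- Sharma, Suggala (2025). Offline-to-online hyperparameter transfer for stochastic bandits. arXiv:2501.02926.
- Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS.
- Wang, Zhang, Singh, Riek, Chaudhuri (2021). Multitask bandit learning through heterogeneous feedback aggregation. AISTATS.
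- Yang, Lei, Lee, Du (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.
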